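# Statistical Inference for Matrix-variate Factor Models with Unknown Self-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrix-variate factor models in which an entry goes missing with a probability that depends on its own value. Every series may have its own unknown response function and its own unknown symmetric unimodal error density. We show that the common component can still be estimated at the minimax rate for complete data, without estimating any of these functions. The estimator minimizes a sum of ranks whose expectation is exactly minimized at the truth, whatever the response functions are. The rate requires no smoothness and no error moments. It allows unknown detection limits and series that are never observed. For smooth mechanisms and comparable dimensions, two Newton steps give asymptotically normal loadings, factors and imputed values, with feasible standard errors. We also estimate the latent dimensions consistently.

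## 1 Introduction

Many data sets record a matrix in each period, such as a table of economic indicators for a group of countries. These tables are rarely complete, and a number is often absent because of what it would have been. An unfavourable figure is withheld, a large one is suppressed, or a small one falls below a detection limit. This is called self-censoring. Reporting habits and error distributions differ between series, and the analyst knows neither. The observed errors then have nonzero means that vary with the signal, and this bias does not average out.

This paper gives estimation and inference for the matrix-variate factor model under such missingness. For $a\times b$ matrices observed over $T$ periods, we allow $ab$ unrelated response functions and $ab$ unrelated error densities. Each function is seen through at most $T$ observations. Nevertheless, when $T\gtrsim\min(a,b)$ and the signal varies continuously over time, the common component is estimated with mean squared error of order
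$$\frac1{ab}+\frac1{aT}+\frac1{bT}.$$
No estimator does better with complete data and Gaussian errors.

The method is as follows. For each observed entry, rank all fitted values of its series by their distance to that entry, including the fitted values of the missing periods. Then choose the fit that minimizes the total rank of the entries' own fitted values. At any given value, the response probability multiplies the likelihood of every period by the same number, so it cannot change their order.

Matrix-variate factor models were developed by Wang, Liu and Chen (2019) and Chen and Fan (2023). For vector data with missing entries, inference is due to Bai and Ng (2021) and Xiong and Pelger (2023), among others. Cen and Lam (2024) and Zhang, Liang, Xu, Yu and Tian (2025) extend re-weighted principal components to tensors and matrices. The last paper is our starting point. It seeks one estimator for general missing patterns that needs no model of the pattern, and we adopt its overlap condition. Both extensions take the missing pattern to be independent of the errors.

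Much of the work on matrix completion with data missing not at random lets the pattern depend on the signal but not on the noise (Bhattacharya and Chatterjee, 2022; Choi and Yuan, 2023; Agarwal et al., 2026). Selection on the noisy value is treated by Sportisse, Boyer and Josse (2020), Jin, Ma and Jiang (2022) and Li et al. (2024), under parametric or exponential-family laws. See also Chen et al. (2026) on informative missingness and Ma et al. (2024) on mean estimation. We know of no earlier result that attains the complete-data rate when both the mechanism and the error law are unknown and vary between series.

We borrow several ideas from regression. Tang, Little and Raghunathan (2003) cancel the response function by conditioning on the outcome, using a parametric error law. Powell (1986) and Honoré (1992) use symmetry to handle a known truncation point. Sign criteria go back to Manski (1975) and Han (1987), and Sherman (1993) showed that averaging over pairs restores the parametric rate. Chen et al. (2017) apply rank correlation under response-selective sampling, where it recovers an index up to scale. Our smoothing step follows Horowitz (1992). Chen, Dolado and Gonzalo (2021) use smoothing in quantile factor models.

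The paper makes three contributions. First, it gives a rank criterion that recovers the level and scale of the signal and is exactly free of selection bias. Second, it proves the complete-data rate, with no logarithmic loss. Third, it provides confidence intervals for individual loadings, factors and imputed values.

### 1.1 Notation and Organization

A *cell* is a triple $c=(t,i,j)$. Put
$$n=abT,\qquad d=a+b+T,\qquad \varepsilon^2=\frac dn=\frac1{ab}+\frac1{aT}+\frac1{bT}.$$
For vectors and arrays, $\|\cdot\|$ is the Euclidean norm. For matrices it is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A set of cells is identified with its indicator array, $\odot$ is the entrywise product, and a superscript $+$ on a matrix denotes its pseudo-inverse. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the latent dimensions, the constants in the assumptions, and the kernel of Section 2.4.

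Section 2 describes the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Model and Estimation

### 2.1 Model

For $t=1,\dots,T$, let
$$\mathbf Y_t=\mathbf R\mathbf F_t\mathbf C^\top+\mathbf E_t,$$
where $\mathbf R\in\mathbb R^{a\times k}$, $\mathbf C\in\mathbb R^{b\times r}$, $\mathbf F_t\in\mathbb R^{k\times r}$, and $k,r$ are fixed. Loadings and factors are nonrandom, or are conditioned on.

Write $\beta=(\mathbf R,\mathbf C,\mathbf F_1,\dots,\mathbf F_T)$ and $\Phi_c(\beta)=\mathbf R_i^\top\mathbf F_t\mathbf C_j$. The rows $\mathbf R_i$, $\mathbf C_j$ and the matrices $\mathbf F_t$ are the *blocks* of $\beta$, and $\|\beta\|_\infty$ is the largest Frobenius norm of a block. The true parameter $\beta^\circ$ lies in
$$\mathcal B_{k,r}=\{\beta:\|\beta\|_\infty\le M\}$$
for a known $M\ge1$. The signal $S=\Phi(\beta^\circ)$ therefore satisfies $|S_c|\le B:=M^3$. To impute a cell means to estimate $S_c$.

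### 2.2 Missing Observations

Let $W_c=1$ if $Y_c$ is observed and $W_c=0$ otherwise. The cells are divided into known *strata*. In the leading case, each series $\{(t,i,j):t\le T\}$ is a stratum. For every cell $c$ in a stratum $G$,
$$e_c\text{ has density }f_G,\qquad P(W_c=1\mid Y_c=y)=\pi_G(y).\tag{1}$$
The functions $f_G$ and $\pi_G$ are unknown, and nothing links them across strata. A stratum with $\pi_G\equiv0$ is *silent*, and no condition is placed on its errors.

Both patterns of Zhang et al. (2025) are included. Missing at random corresponds to a constant $\pi_G$. If a unit leaves at a date that is independent of the errors, we split its series at that date, and the later parts are silent.

### 2.3 Model Identification

For invertible $\mathbf H_R,\mathbf H_C$, the parameter
$$(\mathbf R\mathbf H_R,\ \mathbf C\mathbf H_C,\ \{\mathbf H_R^{-1}\mathbf F_t\mathbf H_C^{-\top}\})$$
has the same signal as $\beta$. We call it a *version* of $\beta$. It is a *bounded version* if both matrices and their inverses have norm $O(1)$. We measure parameters by
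$$|\beta|^2=bT\|\mathbf R\|_F^2+aT\|\mathbf C\|_F^2+ab\sum_t\|\mathbf F_t\|_F^2 .$$
Thus $|\beta-\beta'|^2/n$ is the sum of the mean squared errors of the row loadings, the column loadings and the factors. Gradients, projections and pseudo-inverses refer to the rescaled coordinates in which $|\cdot|$ is Euclidean.

Selection raises a second identification problem. Cell $c$ produces an observed value $y$ with density $\pi_G(y)f_G(y-S_c)$. If $f_G$ is symmetric and unimodal, then of two cells in a stratum, the one whose signal is closer to $y$ is at least as likely to produce $y$. The comparison reverses at the midpoint of the two signals, whatever $\pi_G$ and $f_G$ are. The three midpoints of three cells determine their signals.

### 2.4 Estimation

For an array $X$ and a cell $c\in G$, define the normalized rank
$$\ell_c(X;y)=\frac1{|G|}\sum_{c'\in G}\Big[\mathbf 1\{|y-X_{c'}|<|y-X_c|\}+\tfrac12\mathbf 1\{|y-X_{c'}|=|y-X_c|\}\Big].$$
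The sum includes the missing cells. The estimator is
$$\hat\beta\in\arg\min_{\beta\in\mathcal B_{k,r}}L(\Phi(\beta)),\qquad L(X)=\sum_cW_c\,\ell_c(X;Y_c),\qquad\hat S=\Phi(\hat\beta).\tag2$$
The minimum exists because $L$ takes finitely many values.

If $(k,r)$ is unknown, fix upper bounds for both. Let $(\hat k,\hat r)$ minimize
$$\min_{\beta\in\mathcal B_{k',r'}}L(\Phi(\beta))+n\sqrt\varepsilon\,(k'+r')\tag3$$
over the pairs $(k',r')$ within these bounds.

For inference we refine (2). Write
$$\sum\nolimits^\circ=\sum_G\frac1{|G|}\sum_{c,c'\in G},\qquad \bar X_{cc'}=\frac{X_c+X_{c'}}2 .$$
Let $K$ be a symmetric $C^1$ kernel supported on $[-1,1]$, with $\int K=1$ and $\int y^2K(y)\,dy=0$. Put $\eta=n^{-1/7}$ and $K_\eta(y)=K(y/\eta)/\eta$. Given a current value $\tilde\beta$, let $\tilde S=\Phi(\tilde\beta)$, $J_c=\nabla\Phi_c(\tilde\beta)$ and $\tilde m_{cc'}=(\tilde S_c+\tilde S_{c'})/2$. Define
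$$\Psi=\sum\nolimits^\circ W_c(\tilde S_c-\tilde S_{c'})K_\eta(Y_c-\tilde m_{cc'})\,\bar J_{cc'},$$
$$\hat\Gamma=-\sum\nolimits^\circ W_c(\tilde S_c-\tilde S_{c'})K_\eta'(Y_c-\tilde m_{cc'})\,\bar J_{cc'}\bar J_{cc'}^\top .$$
Let $\Psi_G$ be the contribution of stratum $G$ to $\Psi$. A *Newton step* replaces $\tilde\beta$ by $\tilde\beta-\hat\Gamma^+\Psi$.

Assign the cells independently and uniformly to three folds. When a fold is used, the strata are intersected with it and all other cells are treated as silent. Compute (2) on the first fold. Take one Newton step on the second fold and another on the third, and call the result $\check\beta$. For a scalar target $\varphi(\beta)$, the standard error is
$$\hat s^2=\sum_G\big(\nabla\varphi(\tilde\beta)^\top\hat\Gamma^+\Psi_G\big)^2,\tag4$$
with all quantities taken from the last step.

## 3 Theoretical results

Fix constants $A\ge1$ and $q,\lambda\in(0,1)$.

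**Assumption 1 (Errors).** Model (1) holds. For each non-silent stratum, $f_G$ is symmetric, nonincreasing on $[0,\infty)$ and bounded by $A$. The cells can be split into at most $A$ classes such that the pairs $(e_c,W_c)$ are independent within each class.

This allows dependence of bounded range over time, rows and columns.

**Assumption 2 (Overlap).** There is a set $D$ of cells, unknown to the analyst, with the following properties.

1. If $D_G=D\cap G$ is nonempty, then $|D_G|\ge q|G|$ and $\pi_G\ge\lambda$ on the convex hull of $\{S_c:c\in D_G\}$. Moreover, $f_G(u)-f_G(v)\ge\lambda(v^2-u^2)$ for $0\le u\le v\le2B$.
2. Any two rows are both in $D$ at $qbT$ or more positions $(t,j)$. Any two columns are both in $D$ at $qaT$ or more positions $(t,i)$. Every period has at least $qab$ cells in $D$.

The row and column conditions are the overlap conditions of Zhang et al. (2025), applied to $D$. The density condition holds for Gaussian, logistic, Laplace, Student and Cauchy errors.

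**Assumption 3 (Loadings and factors).** Let $\nu=(q/10)^{k+r}/\{8(k+r)\}$. For all unit vectors $u\in\mathbb R^k$ and $v\in\mathbb R^r$, each of the sets
$$\{i:|u^\top\mathbf R_i|<\lambda\},\quad\{j:|v^\top\mathbf C_j|<\lambda\},\quad\{t:\|\mathbf F_t^\top u\|<\lambda\},\quad\{t:\|\mathbf F_tv\|<\lambda\}$$
contains at most a fraction $\nu$ of its index set.

**Assumption 4 (Variation within strata).** For each cell $c$ of a non-silent stratum $G$ there is $h_c>0$ such that
$$\#\{c'\in G:|S_{c'}-S_c|\le x\}\le A|G|x\quad\text{for all }x\ge h_c.$$
For $c\in D$ we have $h_c\le\tau:=q/(4A)$.

Put $h_c=0$ on silent strata and $h^2=n^{-1}\sum_ch_c^2$. Section 4.1 shows that $h=O_p(1/T)$ for series driven by independent, continuously distributed factors.

**Assumption 5 (Conditions for inference).** We have $a\asymp b\asymp T\to\infty$, $h=O(1/T)$ and $\max_ch_c=O(\eta)$. The pairs $(e_c,W_c)$ are independent. For each non-silent stratum, $|G|=O(T)$, the first four derivatives of $f_G$ and $\pi_G$ are bounded by $A$, and $\int f_G'^2/f_G\le A$.

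Define
$$\chi_{cc'}(X;y)=\operatorname{sgn}\big(|y-X_{c'}|-|y-X_c|\big)=\operatorname{sgn}\{(X_c-X_{c'})(y-\bar X_{cc'})\}.$$

**Theorem 1.** *Under Assumption 1, for every array $X$,*
$$EL(X)-EL(S)=\frac14\sum\nolimits^\circ\int\pi_G(y)\,\big|f_G(y-S_c)-f_G(y-S_{c'})\big|\,\big|\chi_{cc'}(X;y)-\chi_{cc'}(S;y)\big|\,dy\ \ge0 .$$

The identity is exact for strata of every size. For this reason the growing number of unknown functions causes no incidental-parameter bias.

**Theorem 2.** *(a) Under Assumptions 1–4, for every $x\ge1$, with probability at least $1-O(1/x)$ there is a bounded version $\beta^*$ of $\beta^\circ$ such that*
$$\frac1n\|\hat S-S\|^2+\frac1n|\hat\beta-\beta^*|^2\lesssim x^2(\varepsilon^2+\varepsilon h).$$

*(b) Suppose that nothing is missing, the errors are independent $N(0,1)$, $\varepsilon\le1/2$, and Assumption 3 holds. Consider the signals obtained by multiplying each slice of $S$ along its longest mode by $1$ or $1-\varepsilon$. For every estimator, at one of these signals the mean squared error is $\gtrsim\varepsilon^2$ with probability bounded away from zero.*

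If $h\lesssim1/T$ and $T\gtrsim\min(a,b)$, then $h\lesssim\varepsilon$ and the two bounds match. Unknown self-censoring then costs only a constant factor. The loss includes all missing cells. Part (a) also gives consistency for strata of bounded size, as long as Assumptions 1–4 hold and $\varepsilon\to0$.

**Theorem 3.** *Under Assumptions 1–5 there is a random version $\beta^*$ of $\beta^\circ$ with the following property. Let $\varphi$ be either*

- *a fixed nonzero linear function of one block $\mathbf R_i$, $\mathbf C_j$ or $\mathbf F_t$; or*
- *an entry $\Phi_c$, with $c=(t,i,j)$ and $\|\mathbf R_i\|\|\mathbf C_j\|\gtrsim1$.*

*Then*
$$\frac{\varphi(\check\beta)-\varphi(\beta^*)}{\hat s}\xrightarrow{\mathcal D}N(0,1),$$
*and $\hat s$ has exact order $\varepsilon$ in probability.*

In the second case $\varphi(\beta^*)=S_c$. The cell may belong to a series that is never observed.

**Theorem 4.** *Under Assumptions 1–4, if $\varepsilon\to0$, then $P\{(\hat k,\hat r)=(k,r)\}\to1$.*

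## 4 Examples

### 4.1 Random Loadings and Factors

Let the strata be the series. Let the $\mathbf R_i$, the $\mathbf C_j$ and the $\mathbf F_t$ be three independent i.i.d. samples with bounded densities and bounded supports. Suppose that the norms of the loadings are bounded away from zero, that $a,b,T\to\infty$, and that $\log n=o(T)$.

The uniform law of large numbers for slabs gives Assumption 3, for small $\lambda$, with probability tending to one.

For Assumption 4, condition on the loadings. The signals in a series are then i.i.d. with density at most some $A_0$. Take $A\ge48A_0$ and $x_l=2^{l+1}/(AT)$ for $l\ge0$. Given $S_c$, the number of other signals in the series within $2x_l$ of $S_c$ is binomial with mean at most $2^l/6$. By Chernoff's bound it exceeds $2^l$ with probability at most $2^{-2^l}$.

Let $h_c$ be the first $x_l$ from which on no such excess occurs. Then the counting condition holds, $h=O_p(1/T)$, and $\max_ch_c=O_p(\log n/T)$.

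### 4.2 Unknown Detection Limits

Let $\pi_G(y)=\mathbf 1\{y>l_G\}$, with a different unknown limit $l_G$ for each series. Suppose that the signal is at or below its limit in at most a third of the cells of each series and of each period. Then $D=\{c:S_c>l_G\}$ meets the response and overlap conditions of Assumption 2 with $q=1/3$. Theorem 2 recovers the signal on both sides of the limits.

Logistic or probit response functions with bounded series-specific coefficients also meet the smoothness condition of Theorem 3.

### 4.3 Two Conditions That Cannot Be Omitted

Some cells must share a mechanism. Let $\phi$ be the standard normal density, and let $S,S'$ be any two signals. Under $S$, give cell $c$ the response function $\min\{1,\phi(y-S'_c)/\phi(y-S_c)\}$. Under $S'$, exchange the roles. In both cases an observed value has density $\min\{\phi(y-S_c),\phi(y-S_c')\}$, so the data have the same law.

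Responses must also be possible within the range of the signal. Compare two models with Laplace errors:

- signal $S$, scale $1$, and $\pi(y)=2e^{-y}\mathbf 1\{y>B\}$;
- signal $S/2$, scale $1/2$, and $\pi(y)=\mathbf 1\{y>B\}$.

Both give the observed density $e^{S_c-2y}\mathbf 1\{y>B\}$.

## 5 Conclusion

In a matrix-variate factor model, missingness may depend on the missing value through a different unknown mechanism in every series. Under symmetric unimodal errors, the complete-data rate remains attainable, and smooth mechanisms also permit normal inference.

Three questions remain open. Criterion (2) is not convex, and our results concern its global minimizer; we give no polynomial-time algorithm for it. We do not treat skewed errors. We also do not know whether the term $\varepsilon h$ is optimal for short series.

## Appendix A Proofs of Theorems

Besides symmetrization, Dudley's entropy bound and scalar concentration inequalities, we use three published results.

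- **Goldberg and Jerrum (1995).** If the $P_x$ are polynomials of degree at most six in $N$ real variables, the sets $\{x:P_x(\beta)>0\}$, indexed by $\beta\in\mathbb R^N$, form a class of VC dimension $O(N)$.
- **Haussler (1995).** For any probability measure $\mu$ and $0<u\le1$, a class of VC dimension $V\ge1$ is covered by $\exp\{O(V\log(2/u))\}$ balls of radius $u$ in the metric $\mu(\cdot\,\triangle\,\cdot)$.
- **Tropp (2012).** Let $X_c$ be independent centred symmetric $N\times N$ matrices with $\|X_c\|\le L_0$ and $\|\sum EX_c^2\|\le v_0$. Then $\|\sum X_c\|=O_p(\sqrt{v_0\log N}+L_0\log N)$.

We often omit the subscripts $G$ and $cc'$. For every array $z$, we have $\sum^\circ\bar z^2\le\|z\|^2$.

### A.1 Proof of Theorem 1

We have $\ell_c(X;y)=\frac12-\frac1{2|G|}\sum_{c'}\chi_{cc'}(X;y)$. By (1),
$$EL(X)-EL(S)=\frac12\sum\nolimits^\circ\int\pi(y)f(y-S_c)\{\chi_{cc'}(S;y)-\chi_{cc'}(X;y)\}\,dy .$$
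Since $\chi_{cc'}=-\chi_{c'c}$, we may replace $f(y-S_c)$ by $\frac12\{f(y-S_c)-f(y-S_{c'})\}$.

Where this difference is nonzero, symmetry and unimodality show that its sign is $\chi_{cc'}(S;y)=\pm1$. The factor $\chi_{cc'}(S;y)-\chi_{cc'}(X;y)$ then has the same sign or vanishes. So the product of the two equals the product of their absolute values. ∎

### A.2 Proof of Theorem 2

Let $J(\beta)$ be the Jacobian of $\Phi$. It vanishes on the space
$$\mathcal N(\beta)=\{(\mathbf RU,\ \mathbf CV,\ \{-U\mathbf F_t-\mathbf F_tV^\top\}):U\in\mathbb R^{k\times k},\ V\in\mathbb R^{r\times r}\}.$$
The first lemma is a quantitative rigidity statement in the spirit of Singer and Cucuringu (2010).

**Lemma 1.** *Under Assumptions 2(2) and 3:*

1. *Every $\beta\in\mathcal B_{k,r}$ has a bounded version $\beta'$ with $|\beta'-\beta^\circ|\lesssim\|D\odot(\Phi(\beta)-S)\|$.*
2. *If $\beta\in\mathcal B_{k',r'}$ with $k'<k$ or $r'<r$, then $\|D\odot(\Phi(\beta)-S)\|^2\gtrsim n$.*
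3. *For every $v$, $\operatorname{dist}(v,\mathcal N(\beta^\circ))\lesssim\|D\odot J(\beta^\circ)v\|$.*

*Proof.* Mark the blocks of $\beta$ with primes. Put $\delta=\Phi(\beta)-S$ and $\omega^2=\|D\odot\delta\|^2/n$. For a position $s=(t,j)$, let $g_s=\mathbf F_t\mathbf C_j$ and $g_s'=\mathbf F_t'\mathbf C_j'$.

By Assumption 3, $|u^\top g_s|\ge\lambda^2\|u\|$ outside a fraction $2\nu$ of the positions. Likewise, for any $k\times r$ matrix $Z$, we have $|\mathbf R_i^\top Z\mathbf C_j|\ge\lambda^2\|Z\|$ outside a fraction $2\nu$ of the pairs $(i,j)$. Hence
$$\frac1a\sum(u^\top\mathbf R_i)^2\gtrsim\|u\|^2,\qquad\frac1{bT}\sum(u^\top g_s)^2\gtrsim\|u\|^2,\qquad\frac1{ab}\sum(\mathbf R_i^\top Z\mathbf C_j)^2\gtrsim\|Z\|^2,\tag5$$
whenever the sums run over sets of relative size at least $2\nu$, $4\nu$ and $4\nu$, respectively.

*Aligning a set of rows.* Draw positions $s_1,\dots,s_k$ independently and uniformly. Let $I$ be the set of rows that are in $D$ at all of them. Consider three events.

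- Since $E|I|\ge q^ka$, we have $|I|\ge q^ka/2$ with probability at least $q^k/2$.
- With probability at least $1-2k\nu\ge1-q^k/4$, each $g_{s_l}$ is at distance at least $\lambda^2$ from the span of its predecessors.
- By Markov's inequality, $a^{-1}\sum_l\sum_{i\in I}\delta_{is_l}^2\le8kq^{-k}\omega^2$ with probability at least $1-q^k/8$.

Fix positions for which all three occur. The matrix $Q=(g_{s_1},\dots,g_{s_k})$ has bounded entries and $|\det Q|\ge\lambda^{2k}$, so its inverse is bounded. Define $Q'$ in the same way from the $g'_{s_l}$, and put $H=Q'Q^{-1}$. Then $\|H\|\lesssim1$ and
$$\frac1a\sum_{i\in I}\|H^\top\mathbf R_i'-\mathbf R_i\|^2\lesssim\omega^2.\tag6$$
By (5) and (6), there is a constant $\omega_0>0$ such that $\omega\le\omega_0$ implies $\|Hu\|\gtrsim\|u\|$ for all $u$. This is impossible when $k'<k$. The same argument applies to columns, which proves part 2.

Part 1 is trivial if $\omega>\omega_0$, since $|\beta-\beta^\circ|^2\lesssim n$. Otherwise we pass to the version with $\mathbf H_R=H$, for which (6) holds with the identity in place of $H$.

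*Extending to all rows.* Let $\mathcal P$ be the set of positions at which at least $q|I|/2$ rows of $I$ are in $D$. Note that $q|I|/2\ge2\nu a$. Write
$$\delta_{is}=\mathbf R_i^\top(g_s'-g_s)+(\mathbf R_i'-\mathbf R_i)^\top g_s'.$$
By (5) and (6), $\|g_s'-g_s\|^2\lesssim a^{-1}\sum_iD_{is}\delta_{is}^2+\omega^2$ for $s\in\mathcal P$.

Fix any row $i$. Its overlaps with the rows of $I$ total at least $qbT|I|$, and positions outside $\mathcal P$ contribute at most $qbT|I|/2$. So row $i$ is in $D$ at $qbT/2$ or more positions of $\mathcal P$. On these positions, write
$$\delta_{is}=(\mathbf R_i'-\mathbf R_i)^\top g_s+\mathbf R_i'^\top(g_s'-g_s).$$
Then (5) gives $\|\mathbf R_i'-\mathbf R_i\|^2\lesssim(bT)^{-1}\sum_sD_{is}\delta_{is}^2+\omega^2$. Averaging over $i$ yields $a^{-1}\|\mathbf R'-\mathbf R\|_F^2\lesssim\omega^2$. The same argument aligns the columns without changing $\mathbf R'$.

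*The factors.* We have
$$\delta_{tij}=\mathbf R_i^\top(\mathbf F_t'-\mathbf F_t)\mathbf C_j+O(\|\mathbf R_i'-\mathbf R_i\|+\|\mathbf C_j'-\mathbf C_j\|).$$
Apply (5) to the cells of $D$ in period $t$ and average over $t$. This proves part 1.

For part 3, apply part 1, with $2M$ in place of $M$, to $\beta^\circ+xv$ as $x\downarrow0$. The matrices $\mathbf R$ and $\mathbf C$ have full column rank, so the resulting $\mathbf H_R,\mathbf H_C$ differ from the identity by $O(x)$, with a constant that may depend on $v$. Divide by $x$ and pass to a convergent subsequence. This gives $w\in\mathcal N(\beta^\circ)$ with $|v+w|\lesssim\|D\odot J(\beta^\circ)v\|$. ∎

Call $(c,c')$ a *separated pair* if both cells lie in the same $D_G$ and $|S_c-S_{c'}|>\tau$.

**Lemma 2.** *Under Assumptions 1, 2 and 4, every array $z$ satisfies*
$$\sum\nolimits^\circ\mathbf 1\{(c,c')\text{ separated}\}\,\bar z_{cc'}^2\ge\frac q4\|D\odot z\|^2.\tag7$$
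*If $\max_c|X_c|\le B$, then $EL(X)-EL(S)\gtrsim\|D\odot(X-S)\|^2$.*

*Proof.* Let $N=|D_G|$. The sum of $(z_c+z_{c'})^2$ over all ordered pairs in $D_G$ is at least $2N\sum_{D_G}z_c^2$. Each cell has at most $A|G|\tau\le N/4$ partners from which it is not separated. Those pairs contribute at most $N\sum_{D_G}z_c^2$. Since $N\ge q|G|$, this proves (7).

Now take a separated pair, and let $m=\bar S_{cc'}$ and $m'=\bar X_{cc'}$. For $|y-m|\le\tau/2$, Assumption 2(1) gives
$$\pi(y)|f(y-S_c)-f(y-S_{c'})|\ge2\lambda^2\tau|y-m| .$$
If $X_c-X_{c'}$ has the sign of $S_c-S_{c'}$, then $\chi(X;y)\ne\chi(S;y)$ between $m$ and $m'$. Otherwise they differ on a half-line starting at $m$.

In both cases the integral in Theorem 1 is $\gtrsim\min(|m-m'|,\tau/2)^2$. This is $\gtrsim(m-m')^2$, because $|m-m'|\le2B$. Apply (7) with $z=X-S$. ∎

**Lemma 3.** *Let $Z(\rho)$ be the supremum of $|(L-EL)(X)-(L-EL)(S)|$ over $X\in\Phi(\mathcal B_{k,r})$ with $\|X-S\|\le\rho$. Under Assumptions 1–4,*
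$$EZ(\rho)\lesssim\sqrt d\,(\rho+\sqrt n\,h+\sqrt d).$$
*For fixed $k',r'$, the same supremum over all of $\Phi(\mathcal B_{k',r'})$ has expectation $O(\sqrt{dn})$.*

*Proof.* Silent strata do not enter $L$. It suffices to bound the part of $L$ that comes from one class of independent cells.

*Step 1: envelopes.* Represent $X$ by the version given in Lemma 1(1). Then $|X_c-S_c|$ is at most a constant times the sum of the three block errors belonging to $c$.

Round each block error up to a positive integer multiple of $\rho/\sqrt n$. The integers attached to the rows have sum of squares $O(a)$, hence sum $O(a)$. There are $e^{O(a)}$ such integer vectors. The same holds for columns and periods.

After adding $h_c$, we obtain a nonrandom family of $e^{O(d)}$ arrays $\Delta$ with
$$\Delta_c\ge h_c,\qquad\|\Delta\|\lesssim\rho+\sqrt n\,h .$$
Each $X$ under consideration satisfies $|X-S|\le\Delta$ entrywise for one of them.

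*Step 2: comparisons that can change.* Fix $\Delta$. Let $N_c$ be the set of $c'\in G$ with
$$|S_c-S_{c'}|\le\Delta_c+\Delta_{c'}\quad\text{or}\quad|2Y_c-S_c-S_{c'}|\le\Delta_c+\Delta_{c'}.\tag8$$
Put $p_c=|N_c|/|G|$. If $|X-S|\le\Delta$ and $c'\notin N_c$, then $\chi_{cc'}(X;Y_c)=\chi_{cc'}(S;Y_c)$. We claim that
$$\sum_{c\in G}Ep_c^2\lesssim\sum_{c\in G}\Delta_c^2.\tag9$$

For each alternative in (8), count the triples $(c,c',c'')$ in which both $c'$ and $c''$ satisfy it. The left side of (9) is at most $2|G|^{-2}$ times the sum of the two expected counts. Charge each triple to a member with the largest envelope, and call that envelope $\Delta_*$.

For the first alternative, all three signals are within $4\Delta_*$ of each other. By Assumption 4, a given cell is charged $O(|G|^2\Delta_*^2)$ triples.

For the second, a triple qualifies with probability $O(\Delta_*)$, since $f\le A$. It can qualify only if $|S_{c'}-S_{c''}|\le4\Delta_*$. Since $\Delta_*\ge\max(h_{c'},h_{c''})$, Assumption 4 leaves $O(|G|^2\Delta_*)$ such triples for a given charged cell, whichever member it is. This proves (9).

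Let $\sigma^2=\max_\Delta\sum_cp_c^2$, with the sum taken over the independent class. The $p_c^2$ are independent and lie in $[0,1]$, so $E\exp(\sum p_c^2)\le\exp(2\sum Ep_c^2)$. Summing over $\Delta$ and using Jensen's inequality gives
$$E\sigma^2\lesssim d+\rho^2+nh^2 .\tag{10}$$

*Step 3: entropy.* Condition on $(Y,W)$. For a fixed $\Delta$, let $\mu$ give mass $p_c/|G|$ to each pair $(c,c')$ with $c'\in N_c$. Its total mass is at most $\sigma^2$.

If $X$ and $X'$ both lie within $\Delta$ of $S$, then $|\ell_c(X;Y_c)-\ell_c(X';Y_c)|$ is at most the fraction of $c'\in G$ at which their signs differ. That fraction is at most $p_c$. Therefore
$$\sum_c\{\ell_c(X;Y_c)-\ell_c(X';Y_c)\}^2\le\mu\{(c,c'):\chi_{cc'}(X;Y_c)\ne\chi_{cc'}(X';Y_c)\}.$$

Each $\chi_{cc'}(\Phi(\beta);Y_c)$ is the sign of a polynomial of degree at most six in $O(d)$ variables. Apply the bounds of Goldberg–Jerrum and Haussler to the sets $\{\chi>0\}$ and $\{\chi<0\}$, and take the union over $\Delta$. The vectors
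$$\big(W_c\{\ell_c(X;Y_c)-\ell_c(S;Y_c)\}\big)_c$$
then have norm at most $\sigma$, and their metric entropy at radius $u\sigma$ is $O(d\log(2/u))$.

Symmetrization and Dudley's bound show that the expected supremum is $\lesssim\sqrt d\,E\sigma$. With (10), this proves the first claim. For the second, repeat Step 3 with $N_c=G$, so that $\sigma^2\le n$. ∎

*Proof of Theorem 2.* (a) Suppose that $\rho/2<\|\hat S-S\|\le\rho$. Since $\Phi$ is Lipschitz in $|\cdot|$ on parameters with bounded blocks, Lemma 1(1) gives $\|\hat S-S\|\lesssim\|D\odot(\hat S-S)\|$. As $L(\hat S)\le L(S)$, Lemma 2 then gives $\rho^2\lesssim Z(\rho)$.

By Lemma 3 and Markov's inequality, this has probability
$$\lesssim\frac{\sqrt d}\rho+\frac{\rho_0^2}{\rho^2},\qquad\rho_0^2=d+\sqrt{dn}\,h=n(\varepsilon^2+\varepsilon h).$$
Summing over $\rho=2^lx\rho_0$, $l\ge1$, gives $P(\|\hat S-S\|>x\rho_0)\lesssim1/x$. The bound on the parameters follows from Lemma 1(1), after applying the inverse transformation to $\beta^\circ$.

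(b) The longest mode has $p\ge d/3$ slices $S^{(l)}$, each with $\|S^{(l)}\|^2\le B^2n/p$. Changing one multiplier gives Kullback–Leibler divergence $\varepsilon^2\|S^{(l)}\|^2/2\le3B^2/2$. Under the uniform prior, any guess of that multiplier is therefore wrong with probability bounded away from zero.

Round the estimator to the nearest of the $2^p$ signals. This at most doubles its error. The rounded squared error has mean $\gtrsim\varepsilon^2\|S\|^2$ and never exceeds $\varepsilon^2\|S\|^2$. So it is $\gtrsim\varepsilon^2\|S\|^2$ with probability bounded away from zero. Finally, $\|S\|^2\gtrsim n$ by (5) and Assumption 3. ∎

### A.3 Proof of Theorem 3

Here $n\asymp T^3$, $\varepsilon\asymp1/T$ and $\eta\asymp T^{-3/7}$.

By Assumption 4, a non-silent stratum has at least $1/(Ah_c)\gtrsim1/\eta$ cells. Chernoff's bound and a union bound therefore show that, with probability tending to one, each fold satisfies the assumptions with $q/10$ and $4A$ in place of $q$ and $A$. The proof of Lemma 1 needs only $\nu\le q^{k+r}/\{8(k+r)\}$, so our value of $\nu$ remains sufficient. We condition on such a split.

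The map $\Phi$ is trilinear and satisfies $\|\Phi(\beta)\|\le\|\mathbf R\|_F\|\mathbf C\|_F(\sum_t\|\mathbf F_t\|_F^2)^{1/2}$. For parameters with bounded blocks, it follows that
$$\|J(\beta)\|\lesssim1,\qquad\|J(\beta)-J(\beta')\|\lesssim|\beta-\beta'|/\sqrt n .\tag{11}$$
Direct differentiation also gives $|\nabla\Phi_c|\lesssim1/T$.

Near a bounded version of $\beta^\circ$, the map from $(U,V)$ to $\mathcal N(\beta)$ has all singular values of order $\sqrt n$, by (5). This map is linear in $\beta$. Hence the projections onto $\mathcal N(\beta)$ and $\mathcal N(\beta')$ also differ by $O(|\beta-\beta'|/\sqrt n)$.

Let $P$ be the projection onto $\mathcal N(\tilde\beta)$. For a bounded version $\beta^*$ of $\beta^\circ$ and $1/T\le\zeta\le T^{-1/2}$, consider the conditions
$$|\tilde\beta-\beta^*|\lesssim\sqrt T,\qquad\|\tilde\beta-\beta^*\|_\infty\lesssim\zeta,\qquad|P(\tilde\beta-\beta^*)|\lesssim T^{-1/2}.\tag{12}$$

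If the first two hold, the third can be arranged by changing the version. Indeed, the projection of $\tilde\beta-\beta^*$ onto $\mathcal N(\beta^*)$ corresponds to matrices $U,V$ of norm $O(1/T)$. Transform $\beta^*$ by $(\mathbf I+U,\mathbf I+V)$. This moves each block by $O(1/T)$ and removes that projection up to $O(\sqrt n/T^2)=O(T^{-1/2})$. Passing from $\mathcal N(\beta^*)$ to $\mathcal N(\tilde\beta)$ costs another $O(T^{-1/2})$.

**Lemma 4.** *Let $\tilde\beta$ be nonrandom and satisfy (12). Take a Newton step on one fold, with result $\beta^{\rm new}$. Put $\Gamma=E\hat\Gamma$ and $\Psi_0=\Psi-E\Psi$. Then:*

1. *$\Psi_0$ is a sum of independent centred vectors of norm $O(1/T)$, and $\|\operatorname{Cov}\Psi_0\|\lesssim1$.*
2. *$\Gamma$ and $\hat\Gamma$ vanish on $\mathcal N(\tilde\beta)$. On its orthogonal complement the eigenvalues of $\Gamma$ are of order one. Also $\|\hat\Gamma-\Gamma\|=o_p(T^{-1/2})$.*
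3. *$\operatorname{Var}(v^\top\Psi)\gtrsim|v|^2$ for $v\perp\mathcal N(\tilde\beta)$.*
4. *$|\beta^{\rm new}-\beta^*+\Gamma^+\Psi_0|=O_p(\zeta\sqrt T)+o_p(1)$.*

*Proof.* Throughout, $v$ is a unit vector and $z=J(\tilde\beta)v$, so that $\|z\|\lesssim1$. Note that $\max_c|\tilde S_c-S_c|\lesssim\zeta\lesssim\eta$.

*Part 1.* Fix $c$ and $y$. The cells $c'$ with $|y-\tilde m_{cc'}|\le\eta$ have signals in an interval of length $O(\eta)$. By Assumptions 4 and 5 there are $O(\eta|G|)$ of them. Consequently
$$\frac1{|G|}\sum_{c'}|K_\eta(y-\tilde m_{cc'})|\lesssim1,\qquad\frac1{|G|}\sum_{c'}|K_\eta'(y-\tilde m_{cc'})|\lesssim\frac1\eta.\tag{13}$$
Since $f\le A$, we also have $E|K_\eta(Y_c-\tilde m_{cc'})|\lesssim1$ and $E|K_\eta'(Y_c-\tilde m_{cc'})|\lesssim1/\eta$.

Write $\Psi=\sum_c\xi_c$, grouping the terms by their first cell. The $\xi_c$ are independent, and $|\xi_c|\lesssim1/T$ by (13). Cauchy–Schwarz and (13) give $\sum_cE(v^\top\xi_c)^2\lesssim\sum^\circ\bar z^2\lesssim1$.

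*Part 2.* For a pair $(c,c')$, put $m=\bar S_{cc'}$, $u=(S_c-S_{c'})/2$, and
$$\psi(y)=\pi(y)\{f(y-S_c)-f(y-S_{c'})\},\qquad\psi_\eta=K_\eta*\psi .$$
Symmetry of $f$ gives $\psi(m)=0$ and $\psi'(m)=-2\pi(m)f'(u)$. The kernel has order four, so $\psi_\eta(m)=O(\eta^4)$. The first two derivatives of $\psi_\eta$ are bounded.

Symmetrizing in $(c,c')$ gives
$$E\Psi=\tfrac12\sum\nolimits^\circ(\tilde S_c-\tilde S_{c'})\psi_\eta(\tilde m)\bar J,\qquad\Gamma=\tfrac12\sum\nolimits^\circ(\tilde S_c-\tilde S_{c'})\psi_\eta'(\tilde m)\bar J\bar J^\top.\tag{14}$$
It follows that
$$v^\top\Gamma v=\sum\nolimits^\circ w\,\bar z^2+O(\eta),\qquad w=-2uf'(u)\pi(m)\ge0.\tag{15}$$
The weights $w$ are bounded, and $w\ge\lambda^2\tau^2$ on separated pairs. By (7), $\sum^\circ w\bar z^2\gtrsim\|D\odot z\|^2$.

The bounded version $\beta^*$ satisfies Assumption 3 with a smaller $\lambda$, so Lemma 1(3) applies at $\beta^*$. By (11) and the bound on the projections, $\|D\odot z\|\gtrsim1$ when $v\perp\mathcal N(\tilde\beta)$. This proves the claim about the eigenvalues. Both matrices vanish on $\mathcal N(\tilde\beta)$ because $J(\tilde\beta)$ does.

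Next write $\hat\Gamma=\sum_cX_c$, again grouping by the first cell. Obtain $\Lambda_c$ from $X_c$ by replacing each scalar coefficient with its absolute value. Then $-\Lambda_c\preceq X_c\preceq\Lambda_c$, which implies $X_c^2\preceq\|\Lambda_c\|\Lambda_c$. The bounds in Part 1 give
$$\|\Lambda_c\|\lesssim\frac1{\eta T^2},\qquad\Big\|\sum_cE\Lambda_c\Big\|\lesssim\frac1\eta .$$
Tropp's inequality yields $\|\hat\Gamma-\Gamma\|=O_p\{\sqrt{\log T}/(\eta T)\}=o_p(T^{-1/2})$.

*Part 3.* Let $\Xi=-\sum_cz_c\,(f'/f)(e_c)$, summed over the non-silent cells of the fold. It has mean zero and variance $O(1)$. Moreover,
$$\operatorname{Cov}(v^\top\Psi,\Xi)=-\sum\nolimits^\circ(\tilde S_c-\tilde S_{c'})\,\bar z\,z_c\int K_\eta(y-\tilde m)\pi(y)f'(y-S_c)\,dy .$$
The integral equals $-\pi(m)f'(u)+O(\eta)$, and $w$ is symmetric in $(c,c')$. The covariance is therefore $-\sum^\circ w\bar z^2+O(\eta)$. For $v\perp\mathcal N(\tilde\beta)$ this is bounded away from zero, as shown after (15). Cauchy–Schwarz proves the claim.

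*Part 4.* Let $\delta=S-\tilde S$ and $\varrho=\delta-J(\tilde\beta)(\beta^*-\tilde\beta)$. By (11) and (12), $\|\delta\|\lesssim\sqrt T$ and $\|\varrho\|\lesssim T^{-1/2}$. Since $m-\tilde m=\bar\delta$, Taylor's formula gives
$$\big|\psi_\eta(\tilde m)+\psi_\eta'(\tilde m)\bar J^\top(\beta^*-\tilde\beta)\big|\lesssim\eta^4+\zeta|\bar\delta|+|\bar\varrho| .$$
By (14) and Cauchy–Schwarz, the vector $\kappa=E\Psi-\Gamma(\tilde\beta-\beta^*)$ satisfies
$$|\kappa|\lesssim\sqrt n\,\eta^4+\zeta\sqrt T+T^{-1/2}=O(\zeta\sqrt T)+o(1).$$

By Part 2, with probability tending to one, $\hat\Gamma^+\hat\Gamma=\mathbf I-P$ and $\|\hat\Gamma^+\|\lesssim1$. On this event,
$$\beta^{\rm new}-\beta^*=P(\tilde\beta-\beta^*)+\hat\Gamma^+(\hat\Gamma-\Gamma)(\tilde\beta-\beta^*)-\hat\Gamma^+\kappa-\hat\Gamma^+\Psi_0 .$$
The first two terms are $o_p(1)$. Also $\|\hat\Gamma^+-\Gamma^+\|=o_p(T^{-1/2})$ and $|\Psi_0|=O_p(\sqrt T)$. So $\hat\Gamma^+\Psi_0=\Gamma^+\Psi_0+o_p(1)$. ∎

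*Proof of Theorem 3.* At each Newton step we condition on the earlier folds. The starting value is then nonrandom and independent of the current fold. Bounds in probability become the deterministic bounds (12) on events of probability arbitrarily close to one.

*The two steps.* By Theorem 2, the first-fold estimator is within $O_p(\sqrt T)$ of a bounded version of $\beta^\circ$. Since $\|\beta\|_\infty\lesssim|\beta|/T$, condition (12) holds with $\zeta=T^{-1/2}$.

By Lemma 4(4), the error after the first step is $-\Gamma^+\Psi_0$ plus a vector of norm $O_p(1)$. By Lemma 4(1) and Bernstein's inequality, the largest of the $O(T)$ coordinates of $\Gamma^+\Psi_0$ is $O_p(\sqrt{\log T})$. So, after adjusting the version, the second step starts from (12) with $\zeta=\sqrt{\log T}/T$. Lemma 4 now gives
$$\check\beta-\beta^*=-\Gamma^+\Psi_0+o_p(1),\qquad\|\check\beta-\beta^*\|_\infty=O_p(\sqrt{\log T}/T).\tag{16}$$
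This version $\beta^*$ depends only on the first two folds.

*Normality.* Let $g=\nabla\varphi(\tilde\beta)$. For both kinds of target, $|g|\asymp1/T$. For an entry, $Pg=0$. For a block, $|Pg|\lesssim T^{-1/2}|g|$, because every $w\in\mathcal N(\tilde\beta)$ has $\|w\|_\infty\lesssim|w|/\sqrt n$. Hence $v=\Gamma^+g/|g|$ has norm of order one.

The error in linearizing $\varphi$ is $O_p(\log T/T^2)$. So (16) gives
$$\frac{\varphi(\check\beta)-\varphi(\beta^*)}{|g|}=-v^\top\Psi_0+o_p(1).$$
By Lemma 4(1) and (3), $v^\top\Psi_0$ is a sum of independent centred terms of size $O(1/T)$, and its variance $s^2$ is of order one. Lindeberg's theorem gives $v^\top\Psi_0/s\to N(0,1)$.

*The standard error.* Put $Q_G=v^\top\Psi_G$ and $z=J(\tilde\beta)v$. The $Q_G$ are independent, and their variances $s_G^2$ sum to $s^2$.

Formula (14) holds for each stratum separately, and $|\psi_\eta(\tilde m)|\lesssim\eta^4+\zeta\lesssim\zeta$. Therefore
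$$\sum_G(EQ_G)^2\lesssim\zeta^2\sum_G\Big(\sum_{c\in G}|z_c|\Big)^2\lesssim\zeta^2T\to0,\tag{17}$$
where the sums run over non-silent strata.

Also $s_G^2\lesssim|G|/T^2\lesssim1/T$. Hence
$$E(Q_G-EQ_G)^4\lesssim s_G^4+s_G^2/T^2\lesssim s_G^2/T.$$
Chebyshev's inequality and (17) give $\sum_GQ_G^2=s^2+o_p(1)$.

Finally, apply (17) and Lemma 4(1) to each coordinate vector. This gives $\sum_G|\Psi_G|^2=O_p(T)$. Replacing $\Gamma^+$ by $\hat\Gamma^+$ therefore changes $(\sum_GQ_G^2)^{1/2}$ by $o_p(T^{-1/2})\,O_p(\sqrt T)=o_p(1)$. By (4), $\hat s/|g|=s+o_p(1)$, and the theorem follows. ∎

### A.4 Proof of Theorem 4

Let $L_{k',r'}$ be the minimum of $L\circ\Phi$ over $\mathcal B_{k',r'}$. Since $\beta^\circ\in\mathcal B_{k,r}$, we have $L_{k,r}\le L(S)$.

By Theorem 1 and the second claim of Lemma 3, every candidate satisfies $L_{k',r'}\ge L(S)-O_p(n\varepsilon)$. A candidate with $k'\ge k$, $r'\ge r$ and $(k',r')\ne(k,r)$ pays an additional penalty of at least $n\sqrt\varepsilon$ in (3). It is therefore rejected with probability tending to one.

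If $k'<k$ or $r'<r$, Lemmas 1(2), 2 and 3 give $L_{k',r'}-L(S)\gtrsim n$ with probability tending to one. All penalties are $o(n)$, so this candidate is also rejected. There are finitely many candidates, which completes the proof. ∎
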